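\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\title{The worst-case complexity of cyclic coordinatewise minimization for sparse Cholesky estimation and the lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cyclic coordinatewise minimization is the standard way of computing $\ell_1$ penalized estimators, including the lasso and the convex sparse Cholesky (CSCS) estimator of a covariance matrix. It is known to converge for these convex problems even when there are more variables than observations. We determine how long it can take. There are data sets with $p$ variables and seven observations for which the solution is unique, has one nonzero regression coefficient, and lies within distance two of the usual starting value, yet the objective stays a constant above its minimum for $e^{c\sqrt p}$ sweeps. The same updates applied to randomly drawn coordinates reach expected accuracy $\epsilon$ in $O(1/\epsilon)$ sweeps. Thus the gap between cyclic and randomized updates, previously known to be at least quadratic in $p$, is exponential in $\sqrt p$. We also prove that $e^{C\sqrt p/\epsilon}$ sweeps suffice for every data set and every penalty parameter, given the same bounds on the initial distance and objective gap. The worst-case number of sweeps for a small fixed accuracy is therefore $e^{\Theta(\sqrt p)}$. Both results also hold for the lasso.
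\end{abstract}

\section{Introduction}

Let $S$ be the sample covariance matrix of $n$ observations on $p$ variables with known mean zero. Khare, Oh, Rahman and Rajaratnam \cite{KORR} write the inverse covariance matrix as $L^tL$, with $L$ lower triangular, and estimate $L$ by minimizing
$$
\tr(LSL^t)-2\log|L|+\lambda\sum_{j<i}|L_{ij}|.
$$
Their method is called Convex Sparse Cholesky Selection (CSCS). The problem separates over the rows of $L$. Each row is computed by minimizing exactly over its entries, one at a time and in a fixed cyclic order. We call one pass through the entries a \emph{sweep}. The same algorithm is widely used for the lasso \cite{FHHT}.

A main reason for adopting a convex objective in \cite{KORR} is to obtain a guarantee for this algorithm when $n<p$. Using \cite{KR}, the authors prove convergence to a global minimum, and they bound the cost of a sweep by a polynomial in $p$. The number of sweeps is not addressed.

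The literature offers three kinds of bound on that number. The first is linear convergence \cite{LT}, with constants that depend on the data in an uncontrolled way; see \cite{GI} for recent work on the contraction factor in box constrained problems. The second requires special structure, such as a sign condition on the Hessian \cite{ST}, or sparse eigenvalue conditions together with a modified algorithm \cite{ZLZ}. The third applies to general convex problems, and bounds the objective gap after $k$ sweeps by $\mathrm{poly}(p)R_{\rm lev}^2/k$ \cite{BT,HWRL,SH}. Here $R_{\rm lev}$ is the radius of the entire initial sublevel set about the solution. When $n<p$, it can be arbitrarily larger than the distance $R$ from the starting value to the solution.

For the proximal gradient method, and for randomly drawn coordinates \cite{LX}, the rate is controlled by $R$. One might therefore suspect that $R_{\rm lev}$ is an artifact of the proofs, and that the cyclic order costs at most a polynomial factor. To our knowledge the largest known separation between the cyclic and randomized methods is the factor of order $p^2$ found by Sun and Ye \cite{SY} for quadratic objectives.

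We show that this suspicion is false, and we find the true order of the worst case. With $R\le2$ and initial objective gap at most one, the number of sweeps needed to reach a small fixed accuracy is
$$
\exp\big(\Theta(\sqrt p)\big)
$$
in the worst case, both for CSCS and for the lasso. Table \ref{tab} summarizes the comparison. The result differs from the exponential lower bound on the length of the lasso path \cite{MY}, which concerns exact solution over a range of penalties. Our examples have one penalty and a trivial solution, and only constant accuracy is requested.

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}\hline
{\bf Method and assumption}&{\bf Sweeps for fixed accuracy}&{\bf Source}\\\hline
Randomized, $R$ bounded&$O(1)$&\cite{LX}\\\hline
Cyclic, $R_{\rm lev}$ bounded&at most $\mathrm{poly}(p)$&\cite{BT,HWRL,SH}\\\hline
Cyclic, $R$ bounded&at least $e^{c\sqrt p}$&Theorem \ref{lower}\\\hline
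Cyclic, $R$ bounded&at most $e^{C\sqrt p}$&Theorem \ref{upper}\\\hline
\end{tabular}
\caption{Worst-case number of sweeps when the initial objective gap is at most one. For the randomized method, a sweep means $p$ updates.}
\label{tab}
\end{table}

Three ingredients of the proofs have precedents. Chains of nearly parallel projections, which turn a vector with little loss of length, appear in counterexamples on alternating projections \cite{H,KP}. Describing an example by a Gram matrix is familiar from performance estimation \cite{DT}. The upper bound uses a simple case of the weak type inequality for triangular truncation \cite{GK}. We prove the versions that we need.

Section \ref{bounds} states the lower and upper bounds and compares them with the randomized method. Section \ref{examples} describes the examples. Section \ref{asymp} gives the consequences for large $p$, and Section \ref{disc} discusses their scope. The longer proofs are in the supplemental document.

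\section{Bounds on the number of sweeps}\label{bounds}

\subsection{The objective functions and the algorithm}

The last row of $L$ is obtained by minimizing
\begin{equation}\label{cscs}
h(x)=x^tSx-2\log x_p+\lambda\sum_{j<p}|x_j|,\qquad x\in\RR^{p-1}\times(0,\infty).
\end{equation}
The other rows give smaller problems of the same form. We also consider the lasso objective
\begin{equation}\label{lasso}
f(x)=\|y-Xx\|^2+\lambda\|x\|_1,
\end{equation}
for which we put $S=X^tX$. Throughout, $\lambda>0$ and every $S_{jj}>0$, so minimizers exist. Unmarked norms are Euclidean or spectral. The letters $c$ and $C$ denote positive absolute constants.

Let $F$ be either objective. A sweep minimizes $F$ exactly over $x_1,x_2,\ldots$ in turn. For (\ref{cscs}) this is Algorithm 1 of \cite{KORR}. Write $x^k$ for the iterate after $k$ sweeps, and define
$$
G_k=F(x^k)-\min F,\qquad R^2=\min_{x^*\in\arg\min F}\ \sum_jS_{jj}(x_j^0-x_j^*)^2 .
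$$
Thus $R$ is the initial distance measured in standardized coefficients. Like the algorithm itself, it is unaffected by a change of units in the coordinates of $x$.

\subsection{A lower bound}

\begin{thm}\label{lower}
There are absolute constants $c,C>0$ with the following property. For every $\lambda>0$ and all integers $p$ and $K\ge2$ with $\log K\le cp$, there is a data set with $n=7$ observations on $p$ variables such that:
\begin{enumerate}[(i)]
\item $h$ has a unique minimizer, and exactly one of its first $p-1$ entries is nonzero;
\item the starting value $x^0=(0,\ldots,0,1)$ satisfies $G_0\le1$ and $R\le2$;
\item after $K$ sweeps,
\begin{equation}\label{lb}
G_K\ge c\exp\big(-C(\log K)^2/p\big).
\end{equation}
\end{enumerate}
The same statements hold for the lasso with six observations, $p-1$ predictors, $\|y\|=1$ and $x^0=0$.
\end{thm}

Taking $K=\lfloor e^{\sqrt p}\rfloor$ shows that a constant fraction of the initial gap can survive that many sweeps. The starting value in (ii) corresponds to initializing $L$ at the identity.

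The predictors in these examples have very different norms. The next result shows that equalizing the norms does not, by itself, give a polynomial bound in terms of $G_0$ and $R$. The response in this variant has large norm.

\begin{thm}\label{standard}
After adjusting $c$ and $C$, the bound (\ref{lb}) also holds for a lasso problem with seven observations, at most $p$ predictors all of norm one, $\lambda=2$, $x^0=0$, $G_0\le1$ and $R\le2$.
\end{thm}

\subsection{A matching upper bound}

\begin{thm}\label{upper}
Consider either (\ref{cscs}) with a starting value satisfying $G_0\le1$, or (\ref{lasso}) with $p$ predictors, $\|y\|\le1$ and $x^0=0$. For every sample size, every data set and every $\lambda>0$,
$$
\sum_{j=1}^\infty G_{2^j}\le C\big(\sqrt p+\log(1+R)\big).
$$
In particular, $G_k\le C\big(\sqrt p+\log(1+R)\big)/\log k$ for all $k\ge2$.
\end{thm}

The square root has the same source in both theorems. For the gap to stay large, the iterates must keep moving away from the solution on each dyadic time scale. Doing so on $J$ scales while losing only a fraction $1/J$ of the gap on each takes about $J$ variables per scale. This gives $p\approx J^2$.

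\subsection{Comparison with randomized coordinatewise minimization}

The following bound is essentially due to Lu and Xiao \cite{LX}. A short proof is included in the supplement.

\begin{lemma}\label{random}
Suppose that each update minimizes $F$ over a coordinate drawn independently and uniformly. After $k$ sweeps' worth of updates, the expected objective gap is at most $(G_0+R^2)/k$.
\end{lemma}

For the examples in Theorems \ref{lower} and \ref{standard}, this is at most $5/k$ in every dimension. The two algorithms use identical coordinate updates, so the entire separation is caused by the order.

\section{Construction of the examples}\label{examples}

We first work with the weighted objective
\begin{equation}\label{weighted}
\phi(\beta)=\Big\|y-\sum_i\beta_ia_i\Big\|^2+2\sum_iw_i|\beta_i|,
\end{equation}
where $y$ and the columns $a_i$ are unit vectors in $\RR^6$ and $w_i\ge0$. The zero weights are removed at the end. If $r$ is the current residual, the $i$th update is
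\begin{equation}\label{update}
\beta_i'=\operatorname{soft}\big(\beta_i+\ip{a_i}{r},w_i\big),\qquad r'=r-(\beta_i'-\beta_i)a_i,
\end{equation}
where $\operatorname{soft}(t,w)=\operatorname{sign}(t)(|t|-w)_+$. All coefficients start at zero.

\subsection{Signals}

Divide the sweeps into consecutive \emph{phases} of integer lengths $m_0=1,m_1,m_2,\ldots$. Given a list of columns and weights, run (\ref{update}) cyclically, but set $r=y$ at the start of the first sweep and $r=0$ at the start of every later sweep. We say that the list \emph{produces the signal} $(r_0,r_1,\ldots)$ if $r=r_l$ at the end of every sweep in phase $l$. The \emph{energy} of the signal is $\sum_lm_l\|r_l\|^2$.

The empty list produces $(y,0,0,\ldots)$. Because of the resetting, a column appended to a list does not affect the earlier columns. If the completed list produces the zero signal, then the resetting changes nothing, and the run is the actual cyclic algorithm for (\ref{weighted}).

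\begin{lemma}\label{one}
Suppose that a list produces $(r_l)$, and let $a$ be a unit vector.
\begin{enumerate}[(i)]
\item Appending $a$ with weight zero replaces every $r_l$ by $r_l-\ip{a}{r_l}a$.
\item Fix $l$, and put $d=r_l-r_{l+1}$ and $v=(m_lr_l+m_{l+1}r_{l+1})/(m_l+m_{l+1})$. Assume that
$$
\ip ad\ge0,\qquad \ip av\ge|\ip a{r_k}|\quad\mbox{for all }k\notin\{l,l+1\}.
$$
Appending $a$ with weight $\ip av$ replaces $d$ by $d-\ip ad a$. It leaves $v$ and all other $r_k$ unchanged.
\item Suppose that the signal vanishes outside five phases, on which its Gram matrix is $\Gamma$. If $0\preceq\Gamma'\preceq\Gamma$, then appending $\operatorname{rank}(\Gamma-\Gamma')$ columns of weight zero changes this Gram matrix to $\Gamma'$.
\end{enumerate}
\end{lemma}

In (ii), the new coefficient grows during phase $l$ and returns to zero during phase $l+1$. The penalty term stores energy in the first phase and releases it in the second.

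\subsection{Moving energy to later phases}

A long chain of the steps in Lemma \ref{one}(ii) can move energy with very little loss. For $\mu\in[1,2]^5$ and $1\le l\le4$, let
$$
c_l=e_l/\mu_l-e_{l+1}/\mu_{l+1},
$$
where $e_1,\ldots,e_5$ are the standard basis vectors. Let $\Gamma,\Gamma'$ be positive semi-definite $5\times5$ matrices with diagonal entries at most one. We call $\Gamma\to\Gamma'$ an \emph{$\eta$-transfer} if, for some $l$ and $\psi\in\RR^5$,
\begin{equation}\label{transfer}
\Gamma'=\Gamma-c_l\psi^t-\psi c_l^t,\qquad \psi_l-\psi_{l+1}=\eta,\qquad \psi_{l+1}>\max_{k\notin\{l,l+1\}}|\psi_k|.
\end{equation}

\begin{lemma}\label{realize}
Suppose that a signal vanishes outside five consecutive phases with lengths proportional to $\mu$, and has Gram matrix $b\Gamma$ there, where $b>0$. Let $N\ge3$ be an integer. If $\Gamma\to\Gamma'$ is a $(20/N)$-transfer, then appending at most $N+1$ columns changes the Gram matrix to $b\Gamma'$.
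\end{lemma}

For $1\le k\le5$, let $Z_k(\mu)$ be the matrix whose $k$th row and column vanish and whose other entries are
$$
Z_k(\mu)_{ij}=\frac{1_{\{i=j\}}}{\mu_i}-\frac1{\sum_{l\ne k}\mu_l}.
$$
By the Cauchy--Schwarz inequality it is positive semi-definite, with range $\{u:\mu^tu=0,\ u_k=0\}$. Also $\sum_i\mu_iZ_k(\mu)_{ii}=3$. When all $\mu_i=1$, it is the Gram matrix of a centered regular tetrahedron, with a zero vector in position $k$.

\begin{lemma}\label{shift}
There is an absolute constant $\delta\in(0,1/10)$ such that, for all $\mu\in[1,1+\delta]^5$ and $0<\eta\le\delta$, a sequence of eight $\eta$-transfers leads from $Z_5(\mu)$ to $(1-16\eta/3)Z_1(\mu)$.
\end{lemma}

Together, the two lemmas move a signal occupying four phases forward by one phase, using $O(N)$ columns and losing a fraction $O(1/N)$ of its energy. Since $\delta$ does not depend on $N$, the phase lengths may grow geometrically. After $N$ such moves, which use $O(N^2)$ columns, a constant amount of energy has been delayed by $e^{cN}$ sweeps. The objective cannot fall below that amount until it is released.

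\section{Asymptotic properties}\label{asymp}

Let $K(p,\epsilon)$ be the largest number of sweeps needed to reach $G_k\le\epsilon$, over all problems (\ref{cscs}) in dimension $p$ and all starting values with $G_0\le1$ and $R\le2$.

\begin{thm}\label{order}
There is an absolute constant $\epsilon_0>0$ such that, for each $0<\epsilon\le\epsilon_0$ and all sufficiently large $p$,
$$
c\sqrt{p\log(1/\epsilon)}\le\log K(p,\epsilon)\le C\sqrt p/\epsilon.
$$
Moreover, fix $\alpha\in(0,1]$. If $G_k\le C_p(G_0+R^2)k^{-\alpha}$ for all these problems and all $k\ge1$, then $C_p\ge e^{c\alpha^2p}$ for all sufficiently large $p$. Both assertions also hold for the lasso with $\|y\|\le1$ and $x^0=0$.
\end{thm}

\noindent{\it Proof}: The upper bound follows from Theorem \ref{upper}. For the lower bound, apply Theorem \ref{lower} with $\log K$ a small multiple of $\sqrt{p\log(1/\epsilon)}$. This gives $G_K\ge c\sqrt\epsilon$, which exceeds $\epsilon$ when $\epsilon$ is small. For the last claim, take $\log K$ to be a small multiple of $\alpha p$. Then (\ref{lb}) gives $G_K\ge cK^{-\alpha/2}$, and hence $5C_p\ge cK^{\alpha/2}$. \hfill$\Box$

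\section{Discussion}\label{disc}

Convexity of the CSCS objective ensures that the cyclic algorithm converges, but it does not ensure that a good starting value leads to a good estimate in polynomially many sweeps. We close with three comments.

\begin{enumerate}[(a)]
\item The usual stopping rule does not detect the problem. In Theorem \ref{lower}, take $\lambda=2$ and $K=\lfloor e^{\sqrt p}\rfloor$. The construction then has all $S_{jj}\ge1$, so Lemma \ref{basic}(i) gives a sweep $k\le K$ with $\|x^k-x^{k-1}\|\le K^{-1/2}$. For every tolerance above $K^{-1/2}$, Algorithm 1 of \cite{KORR} stops while the gap is still a constant.
\item These are worst-case statements in exact arithmetic, and they do not describe typical data. When $G_0\le1$, the proof of Lemma \ref{basic} bounds the standardized radius of the CSCS sublevel set by $C(1+\max_j\sqrt{S_{jj}}/\lambda)$. If this quantity is polynomial in $p$, the known sublevel set bounds are polynomial too. This gives a worst-case reason to scale the data, which \cite{KORR} found to reduce running time.
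\item For fixed accuracy, Theorem \ref{order} determines $\log K(p,\epsilon)$ up to a constant factor. Its sharp dependence on $\epsilon$ remains open.
\end{enumerate}

\newpage
\appendix
\section*{Supplemental Document}

\section{Proof of Lemma \ref{one}}

Part (i) is (\ref{update}) with weight zero.

For (ii), put $w=\ip av$. Then $w\ge0$ and $\ip a{r_l}\ge w\ge\ip a{r_{l+1}}$. Before phase $l$, the new coefficient stays at zero because $|\ip a{r_k}|\le w$. In each sweep of phase $l$, it increases by $\ip a{r_l}-w$. At the end of that phase it equals
$$
m_l\big(\ip a{r_l}-w\big)=m_{l+1}\big(w-\ip a{r_{l+1}}\big).
$$
It therefore decreases by $w-\ip a{r_{l+1}}$ in each sweep of phase $l+1$, equals zero at the end of that phase, and remains zero afterwards. Hence $r_k$ is replaced by $r_k-(\ip a{r_k}-w)a$ for $k\in\{l,l+1\}$, and is unchanged otherwise. Taking the weighted mean and the difference of these two vectors gives (ii).

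For (iii), it suffices to treat $\Gamma-\Gamma'=bb^t$ and then iterate. Choose $r_k'\in\RR^5$ with Gram matrix $\Gamma'$. The five vectors $(r_k',b_k)\in\RR^6$ have Gram matrix $\Gamma$, so an orthogonal map carries them to the vectors $r_k$. Apply (i), with $a$ the image of the sixth basis vector under this map. \hfill$\Box$

\section{Proof of Lemma \ref{realize}}

Rescaling the signal only rescales the required weights, so assume $b=1$. Label the five vectors $r_1,\ldots,r_5$. Take $l$ and $\psi$ from (\ref{transfer}), and define $v,d$ as in Lemma \ref{one}. In this proof, $k$ ranges over the three indices other than $l,l+1$. Let $W$ be the span of $v$ and the $r_k$, so that $\dim W\le4$.

Choose five vectors in $\RR^6$ with Gram matrix $\Gamma'$, and define $v',d',r_k'$ from them in the same way. The coefficient vectors expressing $v$ and $r_k$ in terms of $r_1,\ldots,r_5$ are orthogonal to $c_l$. Thus $(v,r_k)$ and $(v',r_k')$ have the same Gram matrix. After an orthogonal transformation, we may assume that $v'=v$ and $r_k'=r_k$.

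Put $\sigma=1/\mu_l+1/\mu_{l+1}\ge1$. By (\ref{transfer}),
\begin{align}
\ip{d-d'}{r_k}&=\sigma\psi_k,\qquad \ip{d-d'}v\ge\sigma\psi_{l+1},\label{dir}\\
\|d\|^2-\|d'\|^2&=40\sigma/N\ge\pi^2\|d\|^2/N.\label{loss}
\end{align}
The last inequality uses $\|d\|\le2$. By (\ref{dir}), the projection of $d-d'$ onto $W$ is nonzero, and its unit direction $u$ satisfies
\begin{equation}\label{dominates}
\ip uv>|\ip u{r_k}|.
\end{equation}
By a further orthogonal transformation fixing $W$, we can make the components of $d$ and $d'$ in $W^\perp$ nonnegative multiples of one unit vector $u'\in W^\perp$. We then have
$$
d=d_0+\xi u+\zeta u',\qquad d'=d_0+\xi'u+\zeta'u',
$$
where $d_0\in W$, $d_0\perp u$, $\xi>\xi'$ and $\zeta,\zeta'\ge0$. Write $(\xi,\zeta)=\rho(\cos\alpha,\sin\alpha)$ with $0\le\alpha\le\pi$.

For $\gamma\in[\alpha,\pi]$, put $\alpha_i=\alpha+i(\gamma-\alpha)/N$, and append in turn the columns
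$$
a_i=(\sin\alpha_i)u-(\cos\alpha_i)u',\qquad 1\le i\le N.
$$
We check inductively that Lemma \ref{one}(ii) applies. Before step $i$, the component of the difference vector in the plane of $u,u'$ has angle $\alpha_{i-1}$. Its inner product with $a_i$ is a nonnegative multiple of $\sin(\alpha_i-\alpha_{i-1})\ge0$. The other condition follows from (\ref{dominates}), because $\sin\alpha_i\ge0$ and $u'\perp W$. The step projects the planar component onto the direction with angle $\alpha_i$. After $N$ steps, that component is
$$
z(\gamma)=\rho\cos^N\Big(\frac{\gamma-\alpha}N\Big)(\cos\gamma,\sin\gamma).
$$

Since $\cos^{2N}t\ge1-Nt^2$, it follows from (\ref{loss}) that
$$
\|z(\gamma)\|^2\ge\rho^2-\pi^2\|d\|^2/N\ge\xi'^2+\zeta'^2 .
$$
The first coordinate of $z(\alpha)$ is $\xi>\xi'$, and that of $z(\pi)$ is $-\|z(\pi)\|\le\xi'$. Choose $\gamma$ so that the first coordinate equals $\xi'$. The second coordinate is then at least $\zeta'$.

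The resulting difference vector has the same projection onto $W$ as $d'$, and at least the same length. The resulting Gram matrix therefore exceeds $\Gamma'$ by a positive semi-definite matrix of rank at most one. Lemma \ref{one}(iii) completes the proof. \hfill$\Box$

\section{Proof of Lemma \ref{shift}}

Write $u\circ v=uv^t+vu^t$ and $H=\{u\in\RR^5:\mu^tu=0\}$. The vectors $c_1,\ldots,c_4$ form a basis of $H$. Put $\partial_lu=u_l-u_{l+1}$ and $\mathcal E(\Gamma)=\sum_i\mu_i\Gamma_{ii}$. Then
\begin{equation}\label{energy}
\mathcal E(c_l\circ\psi)=2\partial_l\psi .
\end{equation}

\noindent{\it Step 1: equal phase lengths.} Let $\mu={\bf1}$ and $\eta=0$. Define $\varphi^l\in H$ to have entries $3/8$ in positions $l,l+1$ and $-1/4$ elsewhere. Comparing entries gives
$$
Z_{l+1}-Z_l=c_l\circ\varphi^l .
$$
Starting at $Z_5$, subtract $c_l\circ(\varphi^l/2)$ for $l=4,3,2,1,4,3,2,1$ in turn. The matrix after $t$ steps is
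$$
\Gamma^{(t)}=\begin{cases}(Z_5+Z_{5-t})/2,&0\le t\le4,\\ (Z_{9-t}+Z_1)/2,&4\le t\le8.\end{cases}
$$
For $1\le t\le7$, this is the average of two different $Z_k$, so it is positive definite on $H$. All diagonal entries are at most $3/4$. The inequality in (\ref{transfer}) is strict, since $3/16>1/8$.

\medskip\noindent{\it Step 2: an exact correction.} For general $(\mu,\eta)$, let $\tilde\psi^l=\varphi^l/2+\eta e_l-s_l{\bf1}$, where $s_l$ is chosen so that $\tilde\psi^l\in H$. Then $\partial_l\tilde\psi^l=\eta$. Define
$$
D=Z_5(\mu)-(1-16\eta/3)Z_1(\mu)-2\sum_{l=1}^4c_l\circ\tilde\psi^l .
$$
This symmetric matrix satisfies $D\mu=0$, and $\mathcal E(D)=0$ by (\ref{energy}). By Step 1, $D\to0$ as $(\mu,\eta)\to({\bf1},0)$.

Expand $D=\sum_{l,k=1}^4\hat D_{lk}c_lc_k^t$, with $\hat D$ symmetric, and put $g^l=\frac12\sum_k\hat D_{lk}c_k$. Then $D=\sum_lc_l\circ g^l$, and $\sum_l\partial_lg^l=0$ by (\ref{energy}). Define
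$$
b_l=\mu_{l+1}\sum_{i\le l}\partial_ig^i,\qquad \chi^l=g^l+b_lc_{l+1}-b_{l-1}c_{l-1}.
$$
Here $b_0=b_4=0$, and the corresponding terms are omitted. The added terms cancel in $\sum_lc_l\circ\chi^l$, so this sum still equals $D$. Moreover,
$$
\partial_l\chi^l=\partial_lg^l-b_l/\mu_{l+1}+b_{l-1}/\mu_l=0 .
$$

\medskip\noindent{\it Step 3: the transfers.} Use the same order of indices as in Step 1. Take $\psi=\tilde\psi^l+\chi^l$ in the first four steps and $\psi=\tilde\psi^l$ in the last four. Each step has $\partial_l\psi=\eta$, and the eight steps lead exactly from $Z_5(\mu)$ to $(1-16\eta/3)Z_1(\mu)$. Both endpoints are positive semi-definite for $\eta\le1/10$.

As $(\mu,\eta)\to({\bf1},0)$, all vectors and matrices converge to those of Step 1. Each of the seven intermediate matrices annihilates $\mu$, and by continuity has four positive eigenvalues. It is therefore positive semi-definite. The bounds on the diagonal and the strict inequalities in (\ref{transfer}) also persist. All of this holds in a neighborhood of $({\bf1},0)$, which determines $\delta$. \hfill$\Box$

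\section{Proof of Theorem \ref{lower}}

Let $\kappa=(1+\delta)^{1/5}$, and choose the phase lengths
$$
m_0=1,\qquad m_j=\lceil\kappa^j/(\kappa-1)\rceil\quad(j\ge1).
$$
They are nondecreasing. For $j\ge1$ they satisfy $m_j\ge\kappa^j$ and
$$
m_{j+4}\le\frac{\kappa^{j+4}}{\kappa-1}+1\le\frac{\kappa^{j+5}}{\kappa-1}\le(1+\delta)m_j .
$$
A \emph{packet of energy $E$ at $j$} is a signal that vanishes outside phases $j,\ldots,j+3$, and on these phases satisfies
$$
\ip{r_i}{r_{i'}}=\frac E3\left(\frac{1_{\{i=i'\}}}{m_i}-\frac1{m_j+\cdots+m_{j+3}}\right).
$$
Its energy is $E$, and its Gram matrix has rank three.

\medskip\noindent{\it Step 1: creating a packet.} Start with the signal $(y,0,\ldots)$. Suppose that $r_0,\ldots,r_l$ are linearly independent, where $l\le3$, and that the later vectors vanish. Choose a unit vector $a$ outside their span, orthogonal to $r_0,\ldots,r_{l-1}$, with $\ip a{r_l}>0$. Lemma \ref{one}(ii) subtracts a multiple of $a$ from $r_l$ and makes $r_{l+1}$ a positive multiple of $a$. The new vectors $r_0,\ldots,r_{l+1}$ are linearly independent.

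After four columns, the Gram matrix on phases $0,\ldots,4$ is positive definite. It dominates the Gram matrix of a packet at $1$ with some energy $E_0>0$. Lemma \ref{one}(iii) produces this packet with at most five more columns. These choices do not involve $p$ or $K$, so $E_0$ is an absolute constant.

\medskip\noindent{\it Step 2: delaying the packet.} Put
$$
J=\lceil\log K/\log\kappa\rceil,\qquad N=\lfloor(p-14)/(8J)\rfloor-1 .
$$
If $\log K\le cp$ with $c$ small enough, then $N\ge\max\{214,20/\delta,p/(20J)\}$. For $\mu=(m_j,\ldots,m_{j+4})/m_j$, packets of energy $E$ at $j$ and at $j+1$ have Gram matrices $EZ_5(\mu)/(3m_j)$ and $EZ_1(\mu)/(3m_j)$, respectively. By Lemmas \ref{realize} and \ref{shift}, at most $8(N+1)$ columns move a packet from $j$ to $j+1$. Its energy is multiplied by
$$
1-\frac{320}{3N}\ge e^{-214/N}.
$$
After $J$ moves we have a packet at $J+1$, with energy
\begin{equation}\label{E}
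E\ge E_0e^{-214J/N}\ge E_0\exp\big(-C(\log K)^2/p\big).
\end{equation}

\medskip\noindent{\it Step 3: closing the list.} Append three columns of weight zero that turn this packet into the zero signal. So far at most $12+8J(N+1)\le p-2$ columns have been used. Pad the list to $p-2$ columns with arbitrary unit vectors of weight one. Finally, append $a_{p-1}=y$ with weight zero. These last columns always see a zero residual, so their coefficients stay at zero.

The completed list produces the zero signal. The run is therefore the actual cyclic algorithm for $\phi$, started at zero, and its residual vanishes at the end of every sweep. Since $\phi$ never exceeds $\phi(0)=1$, all intermediate residuals have norm at most one. Hence all weights are at most one.

In a sweep of phase $l\in\{J+1,\ldots,J+4\}$, the three columns that remove the packet lower $\phi$ by exactly $\|r_l\|^2$. Over these four phases they lower it by $E$. All of this happens after sweep $K$, because $m_J\ge K$. No update increases $\phi$, and $\phi\ge0$. We conclude that
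\begin{equation}\label{remaining}
\phi(\beta^K)\ge E .
\end{equation}

\medskip\noindent{\it Step 4: the Cholesky objective.} Consider
$$
\tilde h(\beta,t)=\Big\|ty-\sum_i\beta_ia_i\Big\|^2+t^2-2\log t+2\sum_iw_i|\beta_i|,
$$
started at $(0,1)$, with $t$ updated last. When $t=1$ and the residual is zero, the derivative in $t$ vanishes. Thus $t$ stays equal to one, and the iterates are $(\beta^k,1)$. In particular, $\tilde h(\beta^K,1)\ge1+E$.

\medskip\noindent{\it Step 5: positive weights.} Let $\tau>0$ be smaller than every positive weight. Set $w_{p-1}=\tau/2$, and replace every other zero weight by $\tau$. The coordinate updates depend continuously on the current point and on the weights. The objective values after $K$ sweeps are therefore continuous at $\tau=0$. Taking $\beta_{p-1}=t=1$ and all other coefficients zero gives $\min\phi\le\tau$ and $\min\tilde h\le1+\tau$. Hence $G_K\ge E/2$ for both problems when $\tau$ is small enough. With (\ref{E}), this proves (\ref{lb}).

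Write $w=\tau/2$. For $\tilde h$, let $t^*$ be the positive root of $t^2+wt=1$; for $\phi$, put $t^*=1$. Set $\beta^*_{p-1}=t^*-w>0$ and all other $\beta_i^*=0$. The residual is $wy$, and the optimality conditions hold. For $i<p-1$ they are strict, since $|\ip{a_i}{wy}|\le w<w_i$.

By strict convexity in the residual and in $t$, all minimizers have this same residual and the same $t$. The strict inequalities force $\beta_i=0$ for $i<p-1$, so the minimizer is unique. Also,
$$
R^2\le(t^*-w)^2+2(1-t^*)^2\le3 .
$$
Finally $G_0\le1$, since $\phi(0)=1$, $\phi\ge0$, $\tilde h(0,1)=2$ and $\tilde h\ge1$.

\medskip\noindent{\it Step 6: a common penalty parameter.} Put $s_i=\lambda/(2w_i)$, $x_i=\beta_i/s_i$ and $x_p=t$. Then $\phi$ becomes (\ref{lasso}) with columns $s_ia_i$. Likewise, $\tilde h$ becomes (\ref{cscs}) with $S=Y^tY/7$, where the $7\times p$ data matrix $Y$ has columns
$$
\sqrt7\,(s_ia_i,0)\quad(i<p),\qquad \sqrt7\,(-y,1).
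$$
This change of units does not affect the algorithm, the gaps or $R$. \hfill$\Box$

\section{Proof of Theorem \ref{standard}}

Take the list from Step 3 of the preceding proof, with $\lfloor p/2\rfloor$ in place of $p$. Replace each zero-weight column $a$, except the last column $y$, by two consecutive zero-weight columns $a,-a$. Consider
$$
\phi_0(\beta)=\Big\|y-\sum_i\beta_ia_i\Big\|^2+2\sum_i\big(|\beta_i|-(1-w_i)\beta_i\big).
$$
The update now has threshold $w_i$ on the positive side and $2-w_i\ge w_i$ on the negative side.

In the original run, coefficients with positive weight are always nonnegative, so their updates are unchanged. For a pair $a,-a$, both coefficients stay nonnegative because the residual has norm at most one. The first update leaves $\ip ar\le0$, and the second makes it zero. The pair therefore performs the same projection as the column it replaces, at no cost in penalty. Thus (\ref{remaining}) holds for $\phi_0$.

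Make the weights positive as in Step 5. The same argument gives $G_K\ge E/2$ and $G_0<1$, with a unique minimizer of norm less than one.

Now put $s_i=1-w_i$. For $0<\nu<1$, take the unit columns $(\sqrt{1-\nu^2s_i^2}\,a_i,\nu s_i)\in\RR^7$, the response $(y,1/\nu)$, and $\lambda=2$. After subtracting the constant $\nu^{-2}$, the lasso objective is
$$
\Big\|y-\sum_i\sqrt{1-\nu^2s_i^2}\,\beta_ia_i\Big\|^2+\nu^2\Big(\sum_is_i\beta_i\Big)^2+2\sum_i(|\beta_i|-s_i\beta_i).
$$
As $\nu\to0$, this converges locally uniformly to $\phi_0$, and it is always at least $2\sum_iw_i|\beta_i|$. Its minimum value and its minimizers therefore converge to those of $\phi_0$. So do its first $K$ iterates, by continuity of the updates. For small $\nu$ we obtain $G_0\le1$, $R\le2$ and $G_K\ge E/4$. \hfill$\Box$

\section{Proof of Theorem \ref{upper}}

Replace $x_j$ by $\sqrt{S_{jj}}\,x_j$. The quadratic part of $F$ becomes $x^tAx$, where $A\succeq0$ has unit diagonal. The penalty becomes a weighted $\ell_1$ seminorm $P(x)$, and $R$ becomes the Euclidean distance from $x^0$ to a minimizer $x^*$.

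Let $U$ be the strictly upper triangular part of $A$, so that $U+U^t=A-I_p$ and $\|U\|\le p$. Put $\Delta^k=x^k-x^{k-1}$ and $\mathcal L=\{x:F(x)\le F(x^0)\}$. We first prove three lemmas.

\begin{lemma}\label{basic}
For all $k\ge1$ and $z,z'\in\mathcal L$:
\begin{enumerate}[(i)]
\item $\sum_{i\ge1}\|\Delta^i\|^2\le1$;
\item $G_k\le2\ip{U\Delta^k}{x^k-x^*}$;
\item $z^tAz\le4$ and $|\ip{U\Delta^k}{z-z'}|\le35$.
\end{enumerate}
\end{lemma}

\noindent{\it Proof}: Along each coordinate, $F$ is $2$-strongly convex. An exact update therefore lowers $F$ by at least the square of its step. This gives (i).

When coordinate $j$ is updated in sweep $k$, the coordinates $i>j$ still have their old values. Their subsequent changes add $2\sum_{i>j}A_{ji}\Delta_i^k$ to the $j$th partial derivative of the quadratic part. Since the rest of $F$ is separable, $2U\Delta^k\in\partial F(x^k)$. This gives (ii).

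For (iii), it suffices to show that $z^tAz\le4$ and $|\ip gz|\le35$ whenever $x,z\in\mathcal L$ and $g\in\partial F(x)$. For CSCS,
$$
\tfrac34z^tAz+\tfrac12P(z)-2\log2=F(z)-F(z/2)\le1,
$$
so $z^tAz\le4$ and $P(z)\le5$. Convexity of the nonlogarithmic terms gives
$$
\log\frac{(x_p+z_p)^2}{4x_pz_p}\le\frac{F(x)+F(z)}2-F\Big(\frac{x+z}2\Big)\le1,
$$
so $z_p/x_p\le4e<11$. Hence
$$
|\ip gz|\le2|x^tAz|+P(z)+2z_p/x_p\le8+5+22 .
$$
For the lasso, points of $\mathcal L$ satisfy $\|y-Xz\|\le1$, $\|Xz\|\le2$ and $P(z)\le1$. Thus $|\ip gz|\le5$. \hfill$\Box$

\begin{lemma}\label{singular}
The $m$th largest singular value of $U$ satisfies $\sigma_m(U)\le5p/m$.
\end{lemma}

\noindent{\it Proof}: Put $t=m/p\le1$ and $B=I_p+t(I_p+U)$. The symmetric part of $I_p+U$ is $(I_p+A)/2\succeq0$, so all singular values of $B$ are at least one. Their product is $\det B=(1+t)^p\le e^m$. Hence $\sigma_m(B)\le e$. Since $tU=B-(1+t)I_p$, we get $\sigma_m(U)\le(e+2)/t$. \hfill$\Box$

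\medskip
For an interval $I$ of sweeps, possibly empty, let $\Delta_I=\sum_{k\in I}\Delta^k$. This is a difference of two points of $\mathcal L$. It also satisfies
\begin{equation}\label{CS}
\|\Delta_I\|^2\le|I|\sum_{k\in I}\|\Delta^k\|^2 .
\end{equation}

\begin{lemma}\label{trace}
Let $\ell_1<\cdots<\ell_m$ be powers of two. Let $I_j,J_j$ be intervals of length at most $\ell_j$, and put $u_j=\Delta_{I_j}/\sqrt{\ell_j}$ and $v_j=\Delta_{J_j}/\sqrt{\ell_j}$. If $\sum_j\|u_j\|^2\le b$ and $\sum_j\|v_j\|^2\le b$, where $b\le6$, then
$$
\sum_j\ip{Uu_j}{v_j}\le310\sqrt{pb}.
$$
\end{lemma}

\noindent{\it Proof}: Lemma \ref{basic}(iii) gives $|\ip{U\Delta_I}{\Delta_J}|\le35|I|$ and $|\ip{A\Delta_I}{\Delta_J}|\le16$. Using $U=A-I_p-U^t$, we also obtain
$$
|\ip{U\Delta_I}{\Delta_J}|\le16+35|J|+\|\Delta_I\|\|\Delta_J\| .
$$
Consequently, the matrix $M_{ij}=\ip{Uu_j}{v_i}$ satisfies
$$
|M_{ij}|\le\frac{51\min(\ell_i,\ell_j)}{\sqrt{\ell_i\ell_j}}+\|v_i\|\|u_j\|\le51\cdot2^{-|i-j|/2}+\|v_i\|\|u_j\| .
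$$
It follows that $\|M\|\le51\sum_{t\in\mathbb Z}2^{-|t|/2}+b\le304$.

Let $q=\lfloor\sqrt{pb}\rfloor$. By Lemma \ref{singular}, $U$ is the sum of a matrix of rank at most $q$ and a matrix of norm at most $5p/(q+1)$. Split $M=M_1+M_2$ accordingly. Then $M_1$ has rank at most $q$. The matrices with columns $u_j$ and $v_j$ have Frobenius norm at most $\sqrt b$, so $M_2$ has trace norm at most $5pb/(q+1)$. If $\Pi$ is the orthogonal projection onto the range of $M_1$, then
$$
\tr M=\tr(\Pi M)+\tr(M_2-\Pi M_2)\le304q+\frac{5pb}{q+1}\le310\sqrt{pb}.
$$
\hfill$\Box$

\medskip
We now prove the theorem. For $j\ge0$, let $B_j=(2^j,2^{j+1}]$. For $k\in B_j$, write
$$
x^k-x^*=(\Delta^k+x^1-x^*)+\Delta_{(1,2^j]}+\Delta_{(2^j,k-1]} .
$$
Average Lemma \ref{basic}(ii) over $B_j$. Since the gaps are nonincreasing,
\begin{equation}\label{split}
G_{2^{j+1}}\le2(T_{1j}+T_{2j}+T_{3j}),
\end{equation}
where
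\begin{align*}
T_{1j}&=2^{-j}\sum_{k\in B_j}\ip{U\Delta^k}{\Delta^k+x^1-x^*},\\
T_{2j}&=2^{-j}\ip{U\Delta_{B_j}}{\Delta_{(1,2^j]}},\\
T_{3j}&=2^{-j}\sum_{k,k'\in B_j,\ k'<k}\ip{U\Delta^k}{\Delta^{k'}} .
\end{align*}
We bound each sum over $0\le j\le m$, uniformly in $m$.

\medskip\noindent{\it The first term.} Lemma \ref{basic}(iii) gives $T_{1j}\le70$. Lemma \ref{basic}(i) gives $\|\Delta^k+x^1-x^*\|\le R+2$ and $\sum_{k\in B_j}\|\Delta^k\|\le2^{j/2}$. Therefore
$$
\sum_jT_{1j}\le\sum_{j\ge0}\min\{70,\ p(R+2)2^{-j/2}\}\le C\log\big(p(R+2)\big).
$$

\medskip\noindent{\it The second term.} Put $\rho_j=2^{-j/2}\|\Delta_{B_j}\|$. By (\ref{CS}), $\sum_j\rho_j^2\le1$. Moreover,
$$
2^{-j/2}\|\Delta_{(1,2^j]}\|\le\sum_{i<j}2^{-(j-i)/2}\rho_i .
$$
By Young's convolution inequality, the squares of the left side sum to at most $(\sum_{t\ge1}2^{-t/2})^2<6$. Lemma \ref{trace}, with lengths $2^j$ and $b=6$, gives $\sum_jT_{2j}\le C\sqrt p$.

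\medskip\noindent{\it The third term.} For $1\le s\le j$, cut $B_j$ into $2^s$ intervals of length $2^{j-s}$. Group them into consecutive pairs $(J_{jst},I_{jst})$, $1\le t\le2^{s-1}$, with $J_{jst}$ preceding $I_{jst}$. Every pair $k'<k$ in $B_j$ belongs to exactly one product $J_{jst}\times I_{jst}$. Hence
$$
\sum_{j\le m}T_{3j}=\sum_{s=1}^m2^{-s}\sum_{t=1}^{2^{s-1}}\ \sum_{j=s}^m\frac{\ip{U\Delta_{I_{jst}}}{\Delta_{J_{jst}}}}{2^{j-s}} .
$$
Define
$$
b_{st}=\sum_{j=s}^m\ \sum_{k\in I_{jst}\cup J_{jst}}\|\Delta^k\|^2 .
$$
For fixed $s$, all these intervals are disjoint, so $\sum_tb_{st}\le1$. For fixed $(s,t)$, inequality (\ref{CS}) allows us to apply Lemma \ref{trace} with lengths $2^{j-s}$ and $b=b_{st}$. By the Cauchy--Schwarz inequality,
$$
\sum_{j\le m}T_{3j}\le310\sqrt p\sum_{s=1}^m2^{-s}\sum_t\sqrt{b_{st}}\le310\sqrt p\sum_{s\ge1}2^{-(s+1)/2}\le C\sqrt p .
$$

Substitute the three bounds into (\ref{split}), use $\log p\le C\sqrt p$, and let $m\to\infty$. This proves the first assertion. The second follows because $\lfloor\log_2k\rfloor G_k\le\sum_{j\ge1}G_{2^j}$. \hfill$\Box$

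\section{Proof of Lemma \ref{random}}

Use the standardized coordinates of the preceding proof, and let $p$ be their number. Write $F=Q+\Psi$, where $Q$ is quadratic and $\Psi$ is separable and convex. Given $x$, let $z$ minimize
$$
M(u)=Q(x)+\ip{\nabla Q(x)}{u-x}+\|u-x\|^2+\Psi(u).
$$
The function $M$ is separable and agrees with $F$ on each coordinate line through $x$. The exact update in coordinate $j$ therefore replaces $x_j$ by $z_j$. Call the resulting point $x^{(j)}$.

Put $V(x)=F(x)-F(x^*)+\|x-x^*\|^2$. By separability,
$$
\sum_j\big(V(x^{(j)})-V(x)\big)=M(z)-F(x)+\|z-x^*\|^2-\|x-x^*\|^2 .
$$
Strong convexity of $M$ and convexity of $Q$ give
$$
M(z)+\|z-x^*\|^2\le M(x^*)\le F(x^*)+\|x-x^*\|^2 .
$$
Thus a random update lowers $V$ in expectation by at least $(F(x)-F(x^*))/p$. Sum over $kp$ updates. Since $V\ge0$, $V(x^0)=G_0+R^2$, and $F$ never increases, the result follows. \hfill$\Box$

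\end{document}
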